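\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pst}{\mathcal{P}_{\mathrm{st}}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{\bfseries The largest symmetry groups of proper scoring rules\\ for ensemble forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic score compares forecasts in the same way in every coordinate system, but it needs densities. Energy scores accept finite ensembles, but their comparisons are preserved only by similarities. We determine how much more symmetry is possible. If a strictly proper scoring rule on $\R^d$ accepts ensembles, is continuous in the outcome and respects similarities, then its smooth symmetries are either all M\"obius transformations or all projective transformations. We construct scoring rules that attain each of the two groups in every dimension. They are weakly continuous, need no moments and are computed by convex minimization. We also show that their domains are optimal up to a boundary case, and we characterize the M\"obius invariant family by the symmetry of an exponential version of the divergence.
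\end{abstract}

\section{Introduction}

Many quantities can be reported in several equally natural ways. A speed can be given as a pace, and an exchange rate can be quoted in either direction. One would like the winner of a forecast comparison not to depend on this choice.

Such comparisons are made with a scoring rule, which assigns a penalty $S(P,y)$ to a forecast distribution $P$ when $y$ is observed. Write $S(P,Q)=\int S(P,y)\D Q(y)$. The \emph{entropy} of $S$ is $H(P)=S(P,P)$ and its \emph{divergence} is $\Delta(P,Q)=S(P,Q)-H(Q)$. The rule is \emph{strictly proper} if $\Delta(P,Q)>0$ whenever $P\ne Q$.

\begin{example}[Logarithmic score]
For $S(P,y)=-\log p(y)$, a smooth change of variables adds a Jacobian term that is the same for all forecasts. Comparisons are therefore unaffected. However, this rule needs a density $p$ and cannot evaluate an ensemble, that is, a forecast $\frac1m\sum_{i=1}^m\delta_{x_i}$.
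\end{example}

\begin{example}[Energy scores]
Let $\beta\in(0,2)$ and let $X,X'\sim P$ be independent. The energy score
\[
S(P,y)=\E\|X-y\|^\beta-\tfrac12\E\|X-X'\|^\beta
\]
is strictly proper for distributions on $\R^d$ with a finite moment of order $\beta$ \citep{GR,SR}. A similarity $y\mapsto cOy+b$, with $c>0$ and $O$ orthogonal, multiplies it by $c^\beta$. No other map multiplies all score differences by a constant, because $\Delta(\delta_x,\delta_y)=\|x-y\|^\beta$. The case $d=\beta=1$ is the continuous ranked probability score (CRPS).
\end{example}

\begin{example}[Reciprocals]\label{ex:reciprocal}
Two forecasters issue the ensembles $\{1,2,3\}$ and $\{6,7,8\}$ for an exchange rate, and the outcome is $4$. The CRPS prefers the first, by $1.56$ to $2.56$. If the rate is quoted in the opposite direction, it prefers the second, by $0.10$ to $0.21$.
\end{example}

\citet[Section 3.1.2]{WZ} single out the energy scores among kernel scores by translation invariance, isotropy and homogeneity, and they motivate homogeneity by changes of units. They fix the transformations and find the scoring rules. We ask the converse question, without restricting to kernel scores: \emph{which further transformations can a strictly proper scoring rule for ensembles respect?}

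There are exactly two maximal possibilities, the M\"obius group and the projective group (Theorem \ref{thm:main}). On the line the two coincide. There, our scoring rule is equivalent to $\log u(y)$, where the positive function $u$ solves
\[
u(y)=\E\left[\frac{|y-X|^\beta}{u(X)}\right],\qquad X\sim P .
\]
Its score differences are unchanged by every invertible map $y\mapsto(ay+b)/(cy+e)$.

\subsection{Symmetries of known scoring rules}

\citet{Du} shows that the CRPS and other familiar nonlocal rules can reverse their preferences under smooth transformations, and counts this as an argument for the logarithmic score. \citet{FZ} study transformations that preserve the rankings given by scoring functions for point forecasts. The scaled CRPS of \citet{BW} accepts ensembles, and its score differences are unchanged by shifts and rescalings. The score of \citet{DS} respects all affine maps, but it depends on only two moments. The energy score with the kernel $\log\|x-y\|$, recently studied by \citet{KTG}, respects M\"obius transformations by the classical identity in Equation \ref{eq:cov} below, but it is not finite for ensembles. We know of no earlier continuous, strictly proper rule for ensembles that respects a nonlinear map in addition to the similarities, and of no earlier bound on the possible symmetries.

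\subsection{Related constructions}

Our construction is a symmetric Sinkhorn scaling. \citet{Feydy} and \citet{MBP} derive entropies and losses from such scalings of positive definite kernels. Our kernels vanish on the diagonal and may have more than two arguments. The logarithm of the scaling also enters the score with the opposite sign.

For $d=\beta=1$, the existence and propriety of our score amount to the planar even logarithmic Minkowski problem and inequality \citep{BLYZ12,BLYZ13}. The conditions defining our domains are those known for the conformal barycenter \citep{DE} and for Tyler's scatter matrix \citep{KT}. The M\"obius invariant score can be read as a Busemann function evaluated at a barycenter, in an infinite-dimensional hyperbolic space of the kind studied by \citet{MP}. Further borrowed ideas are credited where they are used.

\subsection{Structure of the paper}

Section \ref{sec:sym} defines symmetries and states the classification. Section \ref{sec:scores} constructs the two families of scoring rules and gives two characterization results. Section \ref{sec:lim} lists what remains open. The proofs are in the appendix.

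\section{Symmetries of Scoring Rules}\label{sec:sym}

Let $\cP$ be a set of Borel probability measures on $\R^d$. For $x\in(\R^d)^m$, put $P_x=\frac1m\sum_{i}\delta_{x_i}$. The image of a measure $P$ under a map $g$ is denoted by $gP$.

\subsection{Definition}

\begin{definition}[Ensemble score]
A strictly proper scoring rule $S:\cP\times\R^d\to\R$ is an \emph{ensemble score} if, for some $m\ge1$, we have $P_x\in\cP$ for Lebesgue almost every $x\in(\R^d)^m$, and $S(P_x,y)$ is measurable in $x$ and continuous in $y$.
\end{definition}

A single ensemble size suffices, and degenerate ensembles may be excluded. Some continuity in $y$ is needed for the question to be meaningful. Indeed, the quadratic score $-2P(\{y\})+\sum_zP(\{z\})^2$ is strictly proper for finitely supported forecasts and invariant under all bijections, but it ignores the outcome unless it equals an ensemble member.

\begin{definition}[Symmetry]
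Let $\Omega\subseteq\R^d$ be open and connected. A $C^2$ diffeomorphism $g$ from $\Omega$ onto an open subset of $\R^d$ is a \emph{symmetry} of $S$ if there are $c_g>0$ and $l_g:\Omega\to\R$ such that
\begin{equation}\label{eq:sym}
S(gP,g(y))=c_g\,S(P,y)+l_g(y)
\end{equation}
whenever $y\in\Omega$, $P(\Omega)=1$ and $P,gP\in\cP$.
\end{definition}

Equation \ref{eq:sym} says that the transformed rule is \emph{equivalent} to $S$, so that average scores rank forecasters identically in both coordinate systems. Allowing $\Omega\neq\R^d$ includes maps such as $1/y$ and $\log y$ on $(0,\infty)$.

\subsection{Characterization}

The \emph{M\"obius group} is generated by the similarities and the inversion $y\mapsto y/\|y\|^2$. The \emph{projective group} consists of the maps $y\mapsto(Ay+b)/(\langle a,y\rangle+e)$ with an invertible $(d+1)\times(d+1)$ coefficient matrix. It contains all separate changes of units in the coordinates. It also contains the change of num\'eraire $(y_1,\dots,y_d)\mapsto(1,y_2,\dots,y_d)/y_1$ for a vector of prices. For $d\ge2$, neither group contains the other.

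\begin{theorem}\label{thm:main}
Let $d\ge1$.
\begin{enumerate}
\item Let $S$ be an ensemble score on $\R^d$ for which every similarity is a symmetry. Then either all symmetries of $S$ are restrictions of M\"obius transformations, or all are restrictions of projective transformations.
\item For each of these two groups, there is an ensemble score whose symmetries are exactly the restrictions of the elements of the group, all with $c_g=1$.
\end{enumerate}
\end{theorem}

For example, an ensemble score on $\R$ that respects similarities can also respect reciprocals. It cannot respect the logarithm, or a power $y^p$ with $p\ne\pm1$, even on a small interval.

\section{Conformal and Projective Scores}\label{sec:scores}

\subsection{Construction and computation}

Fix $\beta\in(0,2)$. We treat two geometries in parallel. Each has a compact outcome space $M$, a group $G$ and a continuous symmetric kernel $k:M^n\to[0,1]$.

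In the \emph{conformal case}, $M$ is the unit sphere $\mathbb S^d$, $G$ is its M\"obius group, $n=2$ and
\[
k(x_1,x_2)=\big(\|x_1-x_2\|/2\big)^\beta .
\]
The \emph{flats} are the single points, and they have rank $1$. We let $J_g(x)$ be the square root of the factor by which $g$ stretches lengths at $x$.

In the \emph{projective case}, $n=d+1$, $M$ is the space of unit vectors in $\R^{n}$ up to sign, $G=\mathrm{PGL}(n,\R)$ and
\[
k(x_1,\dots,x_n)=|\det(x_1,\dots,x_n)|^\beta .
\]
The \emph{flats} of rank $j\in\{1,\dots,n-1\}$ are the $j$-dimensional linear subspaces, viewed as subsets of $M$. If $g$ is induced by a matrix $A$ with $|\det A|=1$, we let $J_g(x)=1/\|Ax\|$.

In both cases $J_{gh}(x)=J_g(hx)J_h(x)$, $J_g=1$ for orthogonal $g$, and
\begin{equation}\label{eq:cov}
k(gx_1,\dots,gx_n)=k(x_1,\dots,x_n)\prod_{i=1}^nJ_g(x_i)^\beta ,
\end{equation}
see \citet[Chapter 3]{Beardon} for the conformal case. For a finite measure $\mu$ on $M$, define
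\[
U_\mu(y)=\int k(y,x_2,\dots,x_n)\D\mu(x_2)\cdots\D\mu(x_n),\qquad Z(\mu)=\int U_\mu\D\mu .
\]

\begin{definition}[Stable forecast]
A probability measure $P$ on $M$ is \emph{stable} if $P(L)<j/n$ for every flat $L$ of rank $j$. The set of stable measures is denoted by $\Pst$.
\end{definition}

The set $\Pst$ is convex and $G$-invariant. It is weakly open by Lemma \ref{lem:coercive}.

\begin{theorem}\label{thm:construction}
In either geometry, for every $P\in\Pst$ there is exactly one finite measure $\mu_P$ with
\begin{equation}\label{eq:scaling}
\mathrm dP=U_{\mu_P}\D\mu_P .
\end{equation}
The scoring rule $S_\beta(P,y)=\log U_{\mu_P}(y)$ on $\Pst\times M$ is finite and continuous in $y$, and it has the following properties.
\begin{enumerate}
\item It is strictly proper. Its entropy is $H(P)=\min_\mu\{D_{\mathrm{KL}}(P\|\mu)+\frac1n\log Z(\mu)\}$, where the minimum is over probability measures $\mu$ with $P\ll\mu$.
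\item For every $g\in G$, we have $S_\beta(gP,gy)=S_\beta(P,y)+\beta\log J_g(y)$.
\item For $P_i,P\in\Pst$, the following are equivalent: $P_i\to P$ weakly; $S_\beta(P_i,\cdot)\to S_\beta(P,\cdot)$ uniformly; $\Delta(P_i,P)\to0$.
\end{enumerate}
\end{theorem}

We call $S_\beta$ the \emph{conformal score} or the \emph{projective score}, according to the geometry.

To use these rules on $\R^d$, let $w(y)=(1+\|y\|^2)^{1/2}$. Define $\iota:\R^d\to M$ as inverse stereographic projection in the conformal case, and by $\iota(y)=\pm(1,y)/w(y)$ in the projective case. Then $G$ becomes the corresponding group of Section \ref{sec:sym}, and
\[
k(\iota y_1,\dots,\iota y_n)=V(y_1,\dots,y_n)^\beta\prod_iw(y_i)^{-\beta},
\]
where $V$ is, respectively, the distance between the two points or $d!$ times the volume of the simplex spanned by the $d+1$ points. Hence $S_\beta(\iota P,\iota y)=\log u(y)-\beta\log w(y)$, where
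\[
u(y)=\E\left[\frac{V(y,X_2,\dots,X_n)^\beta}{u(X_2)\cdots u(X_n)}\right]
\]
for independent $X_2,\dots,X_n\sim P$.

The conformal score thus accepts every distribution on $\R^d$ without an atom of mass $1/2$ or more. The projective score accepts every distribution that gives mass less than $(r+1)/(d+1)$ to each affine subspace of dimension $r<d$. Both accept all densities and all ensembles of $m\ge n+1$ members in general position, and neither needs moments.

For $P=\sum_{i=1}^mp_i\delta_{x_i}$ with distinct $x_i$ and $p_i>0$, write $\mu_P=\sum_ie^{a_i}\delta_{x_i}$. Equation \ref{eq:scaling} says that $a$ minimizes the convex function
\[
\frac1n\sum_{i_1,\dots,i_n}k(x_{i_1},\dots,x_{i_n})\,e^{a_{i_1}+\dots+a_{i_n}}-\sum_ip_ia_i .
\]
For the conformal score, a gradient costs $O(m^2)$ operations once the pairwise distances are known. For a general stable forecast, part 3 of Theorem \ref{thm:construction} shows that the score of a growing iid sample converges almost surely to the score of the forecast, uniformly in the outcome.

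\begin{example}[Three members]
For three distinct, equally weighted points in $\R^d$, put $v_{ij}=\|x_i-x_j\|^\beta$. Substitution shows that the conformal score is given by
\[
u(y)=\frac{v_{23}\|y-x_1\|^\beta+v_{13}\|y-x_2\|^\beta+v_{12}\|y-x_3\|^\beta}{\sqrt{6\,v_{12}v_{13}v_{23}}}.
\]
With $\beta=1$, the first forecaster in Example \ref{ex:reciprocal} wins by $\log(3/2)$, whichever way the rate is quoted.
\end{example}

\begin{example}[Cauchy forecasts]
Let $\upsilon$ be the uniform distribution on $M$. In the projective case, the measures $g\upsilon$ correspond to the multivariate Cauchy distributions. The density of $g\upsilon$ with respect to $\upsilon$ at $gy$ is $J_g(y)^{-(d+1)}$, and $S_\beta(\upsilon,\cdot)$ is constant. By part 2 of Theorem \ref{thm:construction}, the projective score is equivalent to the logarithmic score on this family.
\end{example}

\subsection{Characterizations}

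In this subsection, $\cP\supseteq\Pst$ is a $G$-invariant set of probability measures on $M$. We call $S:\cP\times M\to\R$ an \emph{invariant score} if it is strictly proper, is continuous in $y\in M$ and satisfies Equation \ref{eq:sym} on $M$ for every $g\in G$. Our first result shows that the stability condition is forced by invariance, apart from the case of equality.

\begin{theorem}\label{thm:domain}
If there is an invariant score on $\cP$, then $P(L)\le j/n$ for every $P\in\cP$ and every flat $L$ of rank $j$.
\end{theorem}

In particular, no invariant score accepts point forecasts.

\citet[Section 3.1.2]{WZ} show, under regularity conditions, that a symmetric divergence identifies the kernel scores. The conformal scores have a parallel description. For $\eta>0$, let
\[
\Delta_\eta(P,Q)=\frac1\eta\log\int\exp\big\{\eta\,[S(P,y)-S(Q,y)]\big\}\D Q(y).
\]
This tends to $\Delta(P,Q)$ as $\eta\to0$.

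\begin{theorem}\label{thm:unique}
In the conformal case, let $S$ be an invariant score on $\Pst$. Then $\Delta_\eta$ is symmetric for some $\eta>0$ if and only if $S$ is equivalent to $S_\beta$ for some $\beta\in(0,2)$.
\end{theorem}

\section{Limitations and Extensions}\label{sec:lim}

Theorem \ref{thm:main} assumes that rotations are symmetries. Without them there are other candidate groups, such as separate M\"obius transformations of the coordinates, and we do not know whether these occur. We have not treated symmetries that are only continuous, the case of equality in Theorem \ref{thm:domain}, or a projective version of Theorem \ref{thm:unique} for $d\ge2$.

Our scores treat an ensemble as the forecast itself and make no correction for its finite size. A gradient for the projective score involves of order $m^{d+1}$ determinants, which limits exact computation to small $d$. The statistical power of both families, and the choice of $\beta$, remain to be studied.

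\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:sym}}

The pullback of a vector field $\xi$ by a diffeomorphism $g$ is $g^*\xi=(Dg)^{-1}(\xi\circ g)$. Let $E(y)=y$. The Lie algebras of the similarity, M\"obius and projective groups are the spaces of vector fields
\begin{gather*}
\fs=\{b+cy+By: B^\top=-B\},\qquad \fm=\fs\oplus\{2\langle b,y\rangle y-\|y\|^2b\},\\
\fp=\{b+Ay\}\oplus\{\langle b,y\rangle y\},
\end{gather*}
where $b\in\R^d$, $c\in\R$ and $A,B\in\R^{d\times d}$. Each is invariant under pullback by its group. A space of vector fields \emph{interpolates} if its elements take arbitrary prescribed values on any finite set.

The next lemma is a special case of the classification of primitive Lie algebras due to Lie and Cartan, see \citet{SS}. We give a direct proof.

\begin{lemma}\label{lem:lie}
Let $\fg\supseteq\fs$ be a Lie algebra of polynomial vector fields on $\R^d$. Then $\fg\subseteq\fm$, or $\fg\subseteq\fp$, or $\fg$ interpolates.
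\end{lemma}

\begin{proof}
Bracketing with $E$ multiplies a homogeneous field of degree $r$ by $r-1$, so $\fg$ contains the homogeneous components of its elements. Bracketing with constant fields shows that $\fg$ is closed under differentiation, and hence under translation. The traceless symmetric matrices are irreducible under $\mathfrak{so}(d)$. Therefore the linear fields in $\fg$ form either $\R I\oplus\mathfrak{so}(d)$ or $\mathfrak{gl}(d)$.

Suppose first that they form $\R I\oplus\mathfrak{so}(d)$, which includes the case $d=1$. Then $D\xi(y)\in\R I\oplus\mathfrak{so}(d)$ for all $\xi\in\fg$ and all $y$. For $d\ge3$, the infinitesimal form of Liouville's theorem states that every smooth field with this property lies in $\fm$ \citep{Kob}. For $d=1,2$, these fields are polynomials in one variable $z$ over $\mathbb K=\R$ or $\mathbb C$, respectively, and $\fm$ consists of those of degree at most two. If $\fg\not\subseteq\fm$, differentiation shows that $\fg$ contains a nonzero multiple of $z^3$ and all of $\mathbb Kz^2$. Since $[az^2,bz^r]=(r-2)abz^{r+1}$, it contains $\mathbb Kz^r$ for all $r\geq4$, and by differentiation for all $r$. Thus $\fg$ interpolates.

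Now let $d\ge2$ and $\mathfrak{gl}(d)\subseteq\fg$. Then $\fg$ is invariant under linear changes of coordinates with positive determinant. Call $\xi$ \emph{radial} if $\xi(y)$ and $y$ are linearly dependent for all $y$. A radial polynomial field satisfies $y_1\xi_i=y_i\xi_1$, so it equals $p(y)y$ for a polynomial $p$. Suppose that all homogeneous elements of $\fg$ of degree at least two are radial. If $p(y)y\in\fg$ is homogeneous of degree at least three, then its derivative $(\partial_1p)y+pe_1$ is radial, which forces $p=0$. Hence $\fg\subseteq\fp$.

Otherwise, let $\xi\in\fg$ be homogeneous of degree $r\ge2$ and not radial. After a change of coordinates, $\xi_2(e_1)\ne0$, so the monomial field $y_1^r\partial_2$ occurs in $\xi$. The monomial fields are joint eigenvectors for the brackets with $y_1\partial_1,\dots,y_d\partial_d$, and only $y_1^r\partial_2$ has the eigenvalues $(r,-1,0,\dots,0)$. Therefore $y_1^r\partial_2\in\fg$. Changing coordinates and differentiating gives $\langle a,y\rangle^sb\in\fg$ for all $a\perp b$ and $s\le r$. The field
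\[
[y_2^2\partial_1,\;y_1^r\partial_2]=ry_1^{r-1}y_2^2\,\partial_2-2y_1^ry_2\,\partial_1\in\fg
\]
has degree $r+1$ and is not radial. By induction, $p(\langle a,y\rangle)b\in\fg$ for all polynomials $p$ and all $a\perp b$. Given a finite set, choose nonparallel vectors $a,a'$ such that both $\langle a,\cdot\rangle$ and $\langle a',\cdot\rangle$ are injective on it. Since $a^\perp+(a')^\perp=\R^d$, univariate interpolation shows that $\fg$ interpolates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove part 1 in four steps.

\emph{Step 1: an invariant function.} Let $F(x,x',y)=S(P_x,y)-S(P_{x'},y)$. By strict propriety, for almost every $(x,x')$ the continuous function $F(x,x',\cdot)$ takes both signs. Let $N=2m+2$ and define
\[
R(x,x',y,y')=\arctan\frac{F(x,x',y)}{F(x,x',y')},
\]
with $R=0$ where the denominator vanishes. This is a bounded measurable function, defined almost everywhere on $(\R^d)^N$. We let maps act on each of the $N$ points. Diffeomorphisms preserve null sets, so Equation \ref{eq:sym} gives $R\circ g=R$ almost everywhere on $\Omega^N$ for every symmetry $g$.

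For a $C^1$ vector field $\xi$ on an open set $\Omega$, put $\hat\xi(z)=(\xi(z_1),\dots,\xi(z_N))$. Call $\xi$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\int R\,\operatorname{div}(\varphi\hat\xi)\D z=0\qquad\text{for all }\varphi\in C_c^\infty(\Omega^N).
\end{equation}
Admissibility is preserved by linear combinations, by pullback under similarities and by local $C^1$ limits. Averaging over translates shows that it is preserved by mollification. For smooth fields, Equation \ref{eq:adm} says that the operator $\hat\xi\cdot\nabla$ annihilates the distribution $R$. Brackets of smooth admissible fields are therefore admissible.

If $g$ is a symmetry and $\zeta\in\fs$, then $g^*\zeta$ is admissible. Indeed, its local flow $\psi_t=g^{-1}\circ e^{t\zeta}\circ g$ preserves $R$ almost everywhere. Hence $\int R\,(\varphi\circ\psi_t)\det D\psi_t\D z$ is constant for small $t$, and differentiating at $t=0$ gives Equation \ref{eq:adm}.

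\emph{Step 2: polynomial fields.} Let $\fg\supseteq\fs$ be the Lie algebra of polynomial fields that are admissible on $\R^d$. Let $\xi$ be smooth and admissible near $a$, and let $\xi_r$ be the term of degree $r$ in the Taylor expansion of $y\mapsto\xi(a+y)$. If $\xi_0,\dots,\xi_{r-1}\in\fg$, then the fields
\[
t^{-r}\Big(\xi(a+ty)-\sum_{i<r}t^i\xi_i(y)\Big)
\]
are admissible on balls that exhaust $\R^d$ as $t\downarrow0$, and they converge to $\xi_r$ locally in $C^1$. By induction, $\xi_r\in\fg$ for all $r$.

\emph{Step 3: $\fg$ does not interpolate.} Suppose that it does. Near any configuration of $N$ distinct points, the fields $\hat\xi$ with $\xi\in\fg$ then contain a smooth frame. Thus $\nabla R=0$ there as a distribution, and $R$ agrees almost everywhere with a locally constant function on the set of such configurations. By Fubini's theorem we can choose $(x,x',y')$ with three properties: $F(x,x',\cdot)$ takes both signs; $F(x,x',y')\ne0$; and, outside a finite set, $R(x,x',\cdot,y')$ agrees almost everywhere with a locally constant function. The continuous function $F(x,x',\cdot)$ is then locally constant outside a finite set, and hence constant. This is a contradiction.

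\emph{Step 4: recovering the symmetries.} By Lemma \ref{lem:lie}, we can fix $\fh\in\{\fm,\fp\}$ with $\fg\subseteq\fh$. By Step 2, a smooth admissible field on a ball has vanishing third derivatives and belongs to $\fh$. Since $\fh$ has finite dimension, mollification extends this to $C^1$ fields. Thus, for every symmetry $g$, we have $g^*\fs\subseteq\fh$ locally.

Fix a point of $\Omega$. Composing with translations, we may assume that it is $0$ and that $g(0)=0$. Then $g^*E=y+O(\|y\|^2)$, so $g^*E=E+q$ for a homogeneous quadratic field $q\in\fh$. Let $b$ be the vector that describes $q$ in the definition of $\fh$, and put
\[
h(y)=\frac{y}{1+\langle b,y\rangle}\quad\text{if }\fh=\fp,\qquad
h(y)=\frac{y+\|y\|^2b}{1+2\langle b,y\rangle+\|b\|^2\|y\|^2}\quad\text{if }\fh=\fm .
\]
The second map is translation by $b$ conjugated by the inversion. In both cases $h$ belongs to the group of $\fh$, fixes $0$ and satisfies $h^*E=E+q$. So $A=g\circ h^{-1}$ satisfies $A^*E=E$ near $0$. This means that $A(ty)/t$ does not depend on $t$, so $A$ is linear.

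If $\fh=\fp$, then $g=A\circ h$ is projective near $0$. If $\fh=\fm$, then $A^*\fs=(h^{-1})^*g^*\fs\subseteq\fm$. For skew $B$, the traceless matrix $A^{-1}BA$ therefore lies in $\R I\oplus\mathfrak{so}(d)$ and is skew. It follows that the symmetric matrix $AA^\top$ commutes with all skew matrices and is scalar. Hence $g$ is M\"obius near $0$. Distinct elements of either group cannot agree on an open set, and $\Omega$ is connected. So $g$ agrees with a single group element on $\Omega$, which proves part 1.

For part 2 we use Theorem \ref{thm:construction}, which is proved independently below. It shows that $S_\beta(\iota P,\iota y)$ is an ensemble score with $m=n+1$, and that all restrictions of elements of $G$ are symmetries with $c_g=1$. The two groups coincide for $d=1$, and neither contains the other for $d\ge2$. By part 1, there are no further symmetries.
\end{proof}

\section{Proofs for Section \ref{sec:scores}}

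For finite signed measures, write $Z(\sigma_1,\dots,\sigma_n)=\int k\D\sigma_1\cdots\D\sigma_n$. The symbol $\tau^{[r]}$ stands for $r$ arguments equal to $\tau$.

A finite positive measure $\tau$ has $Z(\tau)>0$ exactly when its support lies in no flat. In that case $U_\tau$ is continuous and strictly positive. Indeed, in the conformal case the support has at least two points, and in the projective case every $y$ can be completed to a basis by points of the support.

For finitely supported measures, the inequalities in the next two lemmas follow from the theory of log-concave polynomials \citep{ALOV,BH}. We also need the equality cases for arbitrary measures. The spectral induction below follows \citet{Opp} and \citet{SvH}.

\begin{lemma}\label{lem:hyp}
Let $\tau$ be a finite measure with $Z(\tau)>0$. Let $f$ be bounded and measurable with $Z(f\tau,\tau^{[n-1]})=0$. Then $Z(f\tau,f\tau,\tau^{[n-2]})\le0$, with equality only if $f\tau=0$.
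\end{lemma}

\begin{proof}
Let $s=k$ in the conformal case. In the projective case let
\[
s(x,y)=(1-\langle x,y\rangle^2)^{\beta/2}=\big(\|xx^\top-yy^\top\|_{\mathrm F}/\sqrt2\big)^\beta .
\]
We also write $s$ for the associated bilinear form on measures. In both cases, $s$ is a multiple of the $\beta$th power of the distance in a Euclidean embedding of $M$. Strict propriety of the energy score thus gives $s(\sigma,\sigma)<0$ for every signed measure $\sigma\neq0$ of total mass zero. Consequently, for every finite signed measure $\sigma$,
\begin{equation}\label{eq:base}
s(\sigma,\tau)=0\ \text{ and }\ \sigma\ne0\quad\Longrightarrow\quad s(\sigma,\sigma)<0 .
\end{equation}
To see this, put $t=\sigma(M)/\tau(M)$. The case $t=0$ was just stated. If $t\ne0$, use $0\ge s(\sigma-t\tau,\sigma-t\tau)=s(\sigma,\sigma)+t^2s(\tau,\tau)$ and $s(\tau,\tau)>0$. This proves the lemma for $n=2$, where $k=s$.

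We continue by induction on $n\ge3$ in the projective case. For $y\in M$, let $\pi_y$ be the orthogonal projection onto $y^\perp$, so that $s(x,y)=\|\pi_yx\|^\beta$. Let $\sigma^y$ be the image of $s(x,y)\D\sigma(x)$ under $x\mapsto\pm\pi_yx/\|\pi_yx\|$. Then
\[
Z(\delta_y,\sigma_2,\dots,\sigma_n)=Z'(\sigma_2^y,\dots,\sigma_n^y),
\]
where $Z'$ is the corresponding form on the projective space of $y^\perp$. We have $Z'(\tau^y)=U_\tau(y)>0$, and $(f\tau)^y$ has a bounded density with respect to $\tau^y$. For any bounded $f$, define
\[
Tf(y)=Z(\delta_y,f\tau,\tau^{[n-2]})/U_\tau(y).
\]
The induction hypothesis, applied to $(f\tau)^y-Tf(y)\,\tau^y$, gives
\begin{equation}\label{eq:link}
Z(\delta_y,f\tau,f\tau,\tau^{[n-3]})\le (Tf(y))^2\,U_\tau(y),
\end{equation}
with equality only if $(f\tau)^y=Tf(y)\,\tau^y$.

The operator $T$ is a self-adjoint Markov operator on $L^2(U_\tau\tau)$, and it is compact because its kernel is bounded. It satisfies $\langle f,Tf\rangle=Z(f\tau,f\tau,\tau^{[n-2]})$. Integrating Equation \ref{eq:link} against $\tau$ gives $\langle f,Tf\rangle\le\|Tf\|^2$. Eigenfunctions with nonzero eigenvalue are bounded, so every eigenvalue $\theta\in[-1,1]$ satisfies $\theta\le\theta^2$. Hence $\theta\le0$ or $\theta=1$. Moreover,
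\[
\|f\|^2-\langle f,Tf\rangle=\frac12\iint Z(\delta_x,\delta_y,\tau^{[n-2]})\,(f(x)-f(y))^2\D\tau(x)\D\tau(y).
\]
The weight in this integral is positive for $x\ne y$, since the support of $\tau$ spans $\R^n$. So only constants have eigenvalue $1$, and $T$ is negative semidefinite on their orthogonal complement. The hypothesis of the lemma says that $\langle f,1\rangle=0$, and the inequality follows.

If equality holds, then $Tf=0$ almost everywhere with respect to $\tau$. The left side of Equation \ref{eq:link} is then nonpositive with integral zero. It vanishes for $\tau$-almost every $y$, and so $(f\tau)^y=0$ for these $y$. Taking total masses gives $s(f\tau,\delta_y)=0$ for $\tau$-almost every $y$. Thus $s(f\tau,\tau)=s(f\tau,f\tau)=0$, and Equation \ref{eq:base} yields $f\tau=0$.
\end{proof}

\begin{lemma}\label{lem:mink}
Let $\lambda,\mu$ be finite measures with $Z(\mu)=1$ and $Z(\lambda)>0$. Then $\int U_\mu\D\lambda\ge Z(\lambda)^{1/n}$, with equality only if $\lambda$ is a multiple of $\mu$.
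\end{lemma}

\begin{proof}
We may assume that $Z(\lambda)=1$ and $\sigma=\lambda-\mu\ne0$. Put $\tau=\mu+t\sigma$ and $\phi(t)=Z(\tau)^{1/n}$, which is smooth on $[0,1]$. For $0<t<1$, the measure $\sigma$ has a bounded density with respect to $\tau$ and is not a multiple of $\tau$. With $c=Z(\sigma,\tau^{[n-1]})/Z(\tau)$, Lemma \ref{lem:hyp} gives
\[
\phi''(t)=(n-1)\,Z(\tau)^{1/n-1}\,Z(\sigma-c\tau,\sigma-c\tau,\tau^{[n-2]})<0 .
\]
Since $\phi(0)=\phi(1)$, we obtain $0<\phi'(0)=\int U_\mu\D\lambda-1$.
\end{proof}

For a stable $P$ and a finite measure $\mu$ with $P\ll\mu$, we have $Z(\mu)>0$. Define
\[
\Phi_P(\mu)=\int\log\frac{\mathrm dP}{\mathrm d\mu}\D P+\frac1n\log Z(\mu).
\]
This is unchanged when $\mu$ is multiplied by a positive constant.

\begin{lemma}\label{lem:coercive}
Every $P\in\Pst$ has a weak neighborhood $\mathcal U$ and constants $\varepsilon,C>0$ with the following property. Each $Q\in\mathcal U$ satisfies $Q(L)\le j/n-\varepsilon$ for all flats $L$ of rank $j$, and
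\begin{equation}\label{eq:coercive}
\Phi_Q(\mu)\ge\varepsilon\log\frac{\mu(M)}{Z(\mu)^{1/n}}-C\qquad\text{whenever }Q\ll\mu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(x,L)\in[0,1]$ be the Euclidean distance from $x$ to the subspace $L$ in the projective case, and half the distance to the point $L$ in the conformal case. We claim that there are $\mathcal U$ and $\varepsilon>0$ with
\begin{equation}\label{eq:tube}
Q\{\rho(\cdot,L)\le\varepsilon\}\le j/n-\varepsilon
\end{equation}
for all $Q\in\mathcal U$ and all flats $L$ of rank $j$. Otherwise, Equation \ref{eq:tube} fails along sequences $Q_i\to P$, $\varepsilon_i\to0$ and $L_i\to L$, since the flats of a given rank form a compact space. The portmanteau theorem then gives $P\{\rho(\cdot,L)\le r\}\ge j/n$ for every $r>0$. Hence $P(L)\ge j/n$, contrary to stability.

To prove Equation \ref{eq:coercive}, we may assume that $\mu(M)=1$. For $1\le j<n$, let $L_j$ minimize $\int\rho(x,L)^\beta\D\mu(x)$ over flats of rank $j$, and call the minimum $e^{-t_j}$. It is positive because $Q\ll\mu$. With $t_0=0$, we have $t_0\le t_1\le\dots\le t_{n-1}$. Wherever $k$ is nonzero,
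\[
k(x_1,\dots,x_n)=\prod_{j=1}^{n-1}\rho\big(x_{j+1},\operatorname{span}(x_1,\dots,x_j)\big)^\beta ,
\]
where the span of $x_1$ means $\{x_1\}$ in the conformal case. Integrating successively over $x_n,\dots,x_2$ gives $-\log Z(\mu)\le\sum_jt_j$.

Let $A_j=\{\rho(\cdot,L_j)>\varepsilon\}$. Then $\mu(A_j)\le\varepsilon^{-\beta}e^{-t_j}$ and $Q(A_j)\ge(n-j)/n+\varepsilon$. The function $f=\sum_{j=1}^{n-1}(t_j-t_{j-1})\mathbf 1_{A_j}$ satisfies $e^f\le1+\sum_je^{t_j}\mathbf 1_{A_j}$. Hence $\log\int e^f\D\mu\le C:=\log(1+n\varepsilon^{-\beta})$. Summation by parts gives
\[
\int f\D Q\ge\frac1n\sum_jt_j+\varepsilon t_{n-1}\ge\frac{1+\varepsilon}{n}\sum_jt_j\ge-\frac{1+\varepsilon}n\log Z(\mu).
\]
Equation \ref{eq:coercive} now follows from $D_{\mathrm{KL}}(Q\|\mu)\ge\int f\D Q-\log\int e^f\D\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
\emph{Existence.} We have $\Phi_P(P)\le0$. By Equation \ref{eq:coercive}, every probability measure $\mu$ with $\Phi_P(\mu)\le0$ satisfies $Z(\mu)^{-1/n}\le e^{C/\varepsilon}$. The probability measures on $M$ are weakly compact, $Z$ is continuous, and the Kullback--Leibler divergence is lower semicontinuous. So $\Phi_P$ has a minimizer $\mu$ with $\mu(M)=1$. For bounded $f$, differentiating $\Phi_P(e^{tf}\mu)$ at $t=0$ gives $\int f\D P=\int fU_\mu\D\mu/Z(\mu)$. Thus $\mu_P=Z(\mu)^{-1/n}\mu$ solves Equation \ref{eq:scaling}, and
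\begin{equation}\label{eq:mass}
\mu_P(M)\le e^{C/\varepsilon}.
\end{equation}
Every solution of Equation \ref{eq:scaling} has $Z(\mu_P)=P(M)=1$, so $U_{\mu_P}$ is positive and continuous. Also $\int\log U_{\mu_P}\D P=\Phi_P(\mu_P)=\min\Phi_P$, which is the entropy formula.

\emph{Strict propriety.} The passage from Lemma \ref{lem:mink} to an entropy inequality is the one behind entropic independence \citep{AJKPV}. Let $\mu$ and $\nu$ be any solutions of Equation \ref{eq:scaling} for stable $P$ and $Q$, respectively. Put $f=\log(U_\nu/U_\mu)$ and $\lambda=e^f\nu$, so that $\mathrm dQ=U_\mu\D\lambda$. The measure $\pi=k\,\nu^{\otimes n}$ is a probability measure, and all its marginals equal $Q$. Jensen's inequality and Lemma \ref{lem:mink} give
\begin{equation}\label{eq:key}
\int f\D Q\le\frac1n\log\int e^{f(x_1)+\dots+f(x_n)}\D\pi=\frac1n\log Z(\lambda)\le\log\int U_\mu\D\lambda=0 .
\end{equation}
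The left side is $-\Delta(P,Q)$. If it vanishes, then $Z(\lambda)=1$ and $\lambda$ is a multiple of $\mu$. Hence $\lambda=\mu$ and $Q=P$.

\emph{Uniqueness.} Let $P=Q$ in the previous paragraph. Exchanging $\mu$ and $\nu$ shows that $\int f\D Q=0$. Equality therefore holds throughout Equation \ref{eq:key}, so that $\mu=e^f\nu$ and $\sum_if(x_i)=0$ for $\pi$-almost every $x$. For every $t\in\R$, it follows that $Z(e^{tf}\nu)=1$ and $\Phi_Q(e^{tf}\nu)=\Phi_Q(\nu)<\infty$. By Equation \ref{eq:coercive}, $\int e^{tf}\D\nu$ is bounded in $t$. Thus $f=0$ almost everywhere with respect to $\nu$, and $\mu=\nu$.

\emph{Invariance.} Let $\mu'$ be the image of $J_g^{-\beta}\mu_P$ under $g$. Equation \ref{eq:cov} gives $U_{\mu'}(gy)=J_g(y)^\beta U_{\mu_P}(y)$. Hence $U_{\mu'}\mu'=gP$, and $\mu'=\mu_{gP}$ by uniqueness. This proves part 2.

\emph{Continuity.} Let $P_i\to P$ weakly. By Lemma \ref{lem:coercive}, Equation \ref{eq:mass} holds for all large $i$ with the same constants. Suppose that a subsequence of $\mu_{P_i}$ converges weakly to $\mu$. Since $k$ is uniformly continuous, $U_{\mu_{P_i}}\to U_\mu$ uniformly along this subsequence. Therefore $P=U_\mu\mu$ and $\mu=\mu_P$. So the whole sequence converges to $\mu_P$. As $U_{\mu_P}>0$, the scores converge uniformly, and this in turn implies $\Delta(P_i,P)\to0$.

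Finally, suppose that $\Delta(P_i,P)\to0$. With $t=\varepsilon/2$, the mixture $(1-t)P+tQ$ is stable for every probability measure $Q$. Put $Q_i=(1-t)P+tP_i$. The inequalities $S_\beta(Q_i,Q_i)\le S_\beta(P_i,Q_i)$ and $S_\beta(P_i,P_i)\le S_\beta(Q_i,P_i)$ together give $\Delta(Q_i,P)\le\Delta(P_i,P)$. For any weak limit point $Q$ of $(P_i)$, the continuity just proved gives $\Delta((1-t)P+tQ,P)=0$, so $Q=P$. Hence $P_i\to P$.
\end{proof}

An invariant score is \emph{normalized} if $S(\upsilon,\cdot)=0$ for the uniform distribution $\upsilon$ on $M$. This can always be arranged by subtracting $S(\upsilon,y)$. A normalized score has $H(P)\le S(\upsilon,P)=0$, with equality only for $P=\upsilon$.

\begin{lemma}\label{lem:cocycle}
For every normalized invariant score there is $\kappa>0$ such that
\[
S(gP,gy)=S(P,y)+\kappa\log J_g(y)\qquad\text{for all }g\in G,\ P\in\cP,\ y\in M.
\]
\end{lemma}

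\begin{proof}
Fix $o\in M$ with stabilizer $G_o$. The map $g\mapsto\log J_g(o)$ is a homomorphism from $G_o$ onto $\R$. Call its kernel $G_o'$. Both $G$ and $G_o'$ are generated by involutions. In the conformal case, take $o=\infty$. Then $G$ is generated by inversions and reflections, and $G_o'$ is the isometry group of $\R^d$. In the projective case, take $o=e_1$. Then $G$ is represented by the matrices of determinant $\pm1$, and $G_o'$ by those that fix $e_1$. Each of these groups is generated by the coordinate sign changes and elementary transvections that it contains. A transvection $I+te_ie_j^\top$ becomes an involution when multiplied by the sign change of coordinate $j$.

By strict propriety, $c_g$ and $l_g$ are determined by $g$, and $g\mapsto c_g$ is a homomorphism into $(0,\infty)$. It is trivial on involutions, so $c_g=1$. It follows that $l_{gh}(y)=l_g(hy)+l_h(y)$. Each $l_g$ is continuous, and taking $P=\upsilon$ shows that $l_g=0$ for orthogonal $g$. The homomorphism $g\mapsto l_g(o)$ on $G_o$ vanishes on $G_o'$. So $l_g(o)=\chi(\log J_g(o))$ for $g\in G_o$, where $\chi:\R\to\R$ is additive.

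For arbitrary $g$ and $y$, choose orthogonal $O,O'$ with $Oo=y$ and $O'gy=o$. Then $l_g(y)=l_{O'gO}(o)=\chi(\log J_g(y))$. Taking $g$ with nonconstant $J_g$ shows that $\chi$ is bounded on an interval. Hence $\chi(t)=\kappa t$ for some $\kappa\in\R$.

If $g\upsilon\ne\upsilon$, then $\kappa\int\log J_g\D\upsilon=H(g\upsilon)<0$. The same holds for the normalized version of $S_\beta$, for which $\kappa=\beta$. So the integral is negative and $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domain}]
Normalize the score, and let $L$ be a flat of rank $j$. In the projective case, let $g_t$ be induced by the matrix that acts as $e^{-(n-j)t}$ on $L$ and as $e^{jt}$ on $L^\perp$. In the conformal case, we may assume that $L=\{\iota(0)\}$, and we take $g_t(y)=e^{2t}y$. Then $J_{g_t}(\iota y)=e^tw(y)/w(e^{2t}y)$ and $J_{g_t}(\infty)=e^{-t}$.

In both cases, $t^{-1}\log J_{g_t}$ is uniformly bounded. As $t\to\infty$, it tends to $n-j$ on $L$ and to $-j$ outside $L$. By Lemma \ref{lem:cocycle},
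\[
0\ge H(g_tP)=H(P)+\kappa\int\log J_{g_t}\D P .
\]
Dividing by $t$ and letting $t\to\infty$ gives $nP(L)-j\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
For $S_\beta$, we have $\exp\Delta_1(P,Q)=\int U_{\mu_P}\D\mu_Q=Z(\mu_P,\mu_Q)$, which is symmetric. Passing to an equivalent rule only rescales $\eta$ and $\Delta_\eta$.

For the converse, we may assume that $\eta=1$ and that $S$ is normalized. Put $u_P=\exp S(P,\cdot)$ and $\nu_P=P/u_P$. Symmetry of $\Delta_1$ means that
\begin{equation}\label{eq:recip}
\int u_P\D\nu_Q=\int u_Q\D\nu_P\qquad\text{for all }P,Q\in\Pst .
\end{equation}

We first show that the linear span of the measures $\nu_P$ contains every $\delta_y$. Let $\mathcal T\ni y$ be the vertex set of an equilateral triangle on a great circle. Let $W\subseteq\R^{\mathcal T}$ be the span of the $\nu_P$ for stable $P$ supported on $\mathcal T$. Every permutation of $\mathcal T$ is induced by an orthogonal map. By Lemma \ref{lem:cocycle}, $W$ is therefore invariant under permutations and contains the constant vectors. So $W$ is either $\R^{\mathcal T}$ or the line of constant vectors. In the second case, $S(P,x)=\log P(\{x\})+c(P)$ on $\mathcal T$. For distinct stable $P,Q$ on $\mathcal T$, this would give
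\[
\Delta(P,Q)+\Delta(Q,P)=-\sum_{x\in\mathcal T}\big(P(\{x\})-Q(\{x\})\big)\log\frac{P(\{x\})}{Q(\{x\})}<0 ,
\]
which is impossible. Hence $\delta_y=\sum_ia_i\nu_{Q_i}$ for finitely many $a_i\in\R$ and $Q_i\in\Pst$.

Define $h(y,\cdot)=\sum_ia_iu_{Q_i}$, which is continuous. Equation \ref{eq:recip} gives
\begin{equation}\label{eq:rep}
u_P(y)=\int h(y,x)\D\nu_P(x)\qquad\text{for all }P\in\Pst .
\end{equation}
This identity determines $h(y,\cdot)$, since the span of the $\nu_P$ contains all point masses. By Lemma \ref{lem:cocycle}, $u_{gP}(gy)=J_g(y)^\kappa u_P(y)$, and $\nu_{gP}$ is the image of $J_g^{-\kappa}\nu_P$ under $g$. Therefore
\[
h(gy,gx)=J_g(y)^\kappa J_g(x)^\kappa\,h(y,x).
\]
The M\"obius group is transitive on pairs of distinct points. Comparing with Equation \ref{eq:cov}, we get $h(y,x)=C(\|x-y\|/2)^\kappa$ for $x\ne y$, and for $x=y$ by continuity. Since $u_P>0$, we have $C>0$.

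Next we show that $\kappa<2$. Let $P$ give masses $p,q,p,q$ to the consecutive vertices of a square on a great circle, where $p>q>0$ and $p+q=1/2$. By symmetry, $\nu_P$ has masses $a,b,a,b$. With $\theta=2^{1-\kappa/2}$, the values of $u_P$ at the first two vertices are
\[
u_1=C(a+\theta b),\qquad u_2=C(b+\theta a).
\]
Now $p-q=au_1-bu_2=C(a^2-b^2)$, so $a>b$. Let $P'$ be $P$ rotated by a quarter turn. Then $0<\Delta(P',P)=2(p-q)\log(u_2/u_1)$. As $u_2-u_1=C(\theta-1)(a-b)$, we get $\theta>1$, that is, $\kappa<2$.

Take $\beta=\kappa$. By Equation \ref{eq:rep}, the measure $\sqrt C\,\nu_P$ solves Equation \ref{eq:scaling}, so it equals $\mu_P$. Hence $S=S_\beta+\frac12\log C$.
\end{proof}

\end{document}
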